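# Recall Every Fact Once: Sharp Coverage Thresholds for Residual Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory reader with a small context should supply every required fact before it repeats one. Feng and Fan (2026) prove that their reader, MemPursuit, does so for $h$ facts when paraphrase distances, relevance differences and fluctuations in between-fact similarity are all $O(1/h)$. We determine which of these restrictions are needed. Paraphrases may lie a constant distance apart. Under mild side conditions, we locate the worst-case threshold for coverage in $h$ steps to within four facts, and we find the exact threshold for coverage within a budget independent of the pool size $P$. When facts are randomly oriented, no bound on between-fact similarity is needed, and dimension $O(h\log P)$ suffices where the worst-case conditions require $\Omega(h^2)$. For large pools of equally relevant memories with centered within-fact cosine at least $\tau$, the sharp dimension threshold is
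$$\frac{1-\tau}{\log(1+\tau)-\tau/(1+\tau)}\,h\log P .$$

## 1 Introduction

An agent with a long history stores the same fact in many wordings. When a question depends on several facts, these paraphrases compete with the missing evidence for a few context slots. MemPursuit (Feng and Fan, 2026) addresses this by fitting a convex combination of the selected embeddings to the query and then selecting the memory best aligned with the residual.

Proposition 1 of that paper is, to our knowledge, the only coverage guarantee for this reader. Suppose that each fact is a cluster of diameter $\varepsilon$, that between-fact similarities lie within $\eta$ of $\rho$, that query similarities vary by at most $\Delta_a$, and that distractors are separated. The proposition says that the first $h$ selections cover all $h$ facts if
$$\frac{1-\rho}{h-1}>\Delta_a+2\eta+2\varepsilon. \tag{1}$$
This forces paraphrases to have cosine $1-O(h^{-2})$. For $\rho=0.3$ and paraphrase cosine $0.9$, it fails already at $h=2$. It also leaves open whether the reader actually breaks down when (1) fails.

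We replace (1) by weaker conditions and prove converses. We make three contributions:

- **Coverage with wide clusters.** Theorem 1 contains the guarantee under (1) and allows $\varepsilon$ to be constant. It also gives a pool-independent budget in a larger range.
- **Matching obstructions.** Theorem 2 shows that the budget threshold is exact and that the $h$-step threshold is correct to within four facts.
- **Optimal dimension for randomly oriented facts.** Theorem 3 removes the bound on $\eta$ for clusters of arbitrary shape. Theorem 4 identifies the sharp constant in the required dimension.

## 2 Preliminaries

### 2.1 Selecting memories, refitting weights

The query $q$ and the $P$ memories of a pool $\mathcal C$ have unit embeddings $f(q)$ and $f(m)$. Fix $\lambda\ge0$. For nonempty $S\subseteq\mathcal C$, let $\alpha$ minimize
$$\tfrac12\Big\|f(q)-\sum_{s\in S}\alpha_sf(s)\Big\|^2+\tfrac\lambda2\|\alpha\|^2 \tag{2}$$
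over probability vectors on $S$. The reconstruction $\hat q_S=\sum_s\alpha_sf(s)$ is unique even when $\alpha$ is not. Put $\hat q_\varnothing=0$. Starting from $S_0=\varnothing$, MemPursuit forms $S_{t+1}$ by adding the unselected memory with the largest score
$$U(m)=\langle f(m),f(q)-\hat q_{S_t}\rangle .$$
Ties go to the memory listed first in an arbitrary fixed order of the pool.

### 2.2 Coverage in the fact-cluster model

The pool is partitioned into nonempty *facts* $\mathcal C_1,\dots,\mathcal C_h$, with $h\ge2$, and a set $\mathcal D$ of distractors. Write $\mathcal R=\bigcup_\ell\mathcal C_\ell$ and $n=h-1$. A fact is *covered* once one of its members is selected, and its unselected members are then *duplicates*. A run achieves *exact coverage* if $S_h$ covers every fact.

The following is the model of Feng and Fan without condition (1).

**Assumption 1 (Fact clusters).** For $0\le\rho<1$ and $\varepsilon,\eta\ge0$:

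1. $\|f(m)-f(s)\|\le\varepsilon$ for $m,s$ in the same fact.
2. $|\langle f(m),f(s)\rangle-\rho|\le\eta$ for $m,s$ in different facts.
3. $a_{\min}\le\langle f(q),f(m)\rangle\le a_{\max}$ for $m\in\mathcal R$. We write $\Delta_a=a_{\max}-a_{\min}$.
4. $\langle f(q),f(d)\rangle\le a_{\min}-\gamma$ and $\langle f(d),f(m)\rangle\ge\rho-\eta$ for $d\in\mathcal D$ and $m\in\mathcal R$, where $\gamma>2\eta$.

## 3 Coverage Thresholds

### 3.1 From narrow clusters to wide clusters

Set
$$A=1-\rho+\eta,\qquad c=A-\varepsilon^2/2,\qquad D=\Delta_a+2\eta,$$
and suppose $c>0$. Define
$$N_{\rm cov}=\frac cD,\qquad N_{\rm ex}=\left(\frac Dc+\frac{2\eta+\min\{\Delta_a,2\eta\}}{A+\lambda}\right)^{-1},$$
with both infinite if $D=0$. Note that $N_{\rm cov}/2\le N_{\rm ex}\le N_{\rm cov}$.

**Theorem 1 (Coverage with wide clusters).** *Let Assumption 1 hold.*

*(a) MemPursuit achieves exact coverage if $h-1<N_{\rm ex}$. It also does so if $A/(h-1)>D+\varepsilon\sqrt{2+2\eta}$.*

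*(b) If $h-1<N_{\rm cov}$, it covers all facts before selecting any distractor, using at most*
$$\frac{2(A+\lambda+c/n)}{c/n-D}$$
*selections.*

Condition (1) forces $\eta<1/2$ and $c>0$, so it implies the second condition in (a). The first condition in (a) involves $\varepsilon$ only through $c$, so the clusters need not shrink as $h$ grows. If $h-1\le(1-\zeta)N_{\rm cov}$, the budget in (b) is at most $2h(A+\lambda)/(\zeta c)$.

### 3.2 Matching obstructions

**Theorem 2 (Sharpness in the worst case).** *Fix $h,\rho,\varepsilon,\eta,\Delta_a,\lambda$ with $c>0$, $\rho\ge\eta$ and $\Delta_a\le1/4$.*

*(a) If $h-1\ge N_{\rm ex}+4$ and $\varepsilon^2\ge20\eta$, exact coverage fails on some ordered pool satisfying Assumption 1.*

*(b) If $h-1\ge N_{\rm cov}$, then for every $K$ there is such a pool on which $S_K$ misses a fact.*

For these parameters, a pool-independent budget therefore exists if and only if $h-1<N_{\rm cov}$. When $\eta=0$ or $\varepsilon=0$, the same inequality is also necessary and sufficient for a guarantee of exact coverage.

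As an example, take $\rho=0.3$, $\eta=0.005$, $\Delta_a=0.02$, $\lambda=0$ and paraphrase cosine $0.9$. Condition (1) holds for no $h$. Our theorems guarantee exact coverage for $h\le13$ and give counterexamples for $h\ge18$. A pool-independent budget exists exactly when $h\le21$.

### 3.3 Randomly oriented facts

Theorem 2 shows that $\eta=O(1/h)$ is needed when between-fact similarities are adversarial. We now keep the shape of each fact arbitrary and randomize only its orientation.

**Assumption 2 (Random orientation).** The embedding space is an orthogonal sum $V\oplus W$ with $f(q)\in V$ and $\dim W=k$. Write $f(m)=x_m+y_m$ with $x_m\in V$ and $y_m\in W$. For $m\in\mathcal C_\ell$, we have $y_m=O_\ell y_m^0$, where $O_1,\dots,O_h$ are independent Haar orthogonal maps of $W$. All other data are deterministic. For some $\sigma,\tau\in(0,1]$, $D_0\ge0$ and $\gamma_0>0$:

1. $\|y_s\|^2\ge\sigma$ and $\langle y_m,y_s\rangle\ge\tau\|y_s\|^2$ for $m,s$ in the same fact.
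2. $\langle x_m-x_{m'},f(q)-x_s\rangle\le D_0$ for $m,m',s\in\mathcal R$.
3. $\langle x_m-x_d,f(q)-x\rangle\ge\gamma_0$ for $m\in\mathcal R$, $d\in\mathcal D$ and $x\in\{0\}\cup\{x_s:s\in\mathcal R\}$.

For instance, take any pool satisfying items 1 and 3 of Assumption 1 and the relevance gap $\gamma>0$, with $0\le a_{\min}$ and $a_{\max}^2+\varepsilon^2/2<1$. Rotate each fact independently about the query axis. Then Assumption 2 holds with $V=\mathbb Rf(q)$, $\sigma=1-a_{\max}^2$, $\tau=\sigma-\varepsilon^2/2$, $D_0=\Delta_a$ and $\gamma_0=\gamma(1-a_{\max})$.

**Theorem 3 (Exact coverage in near-linear dimension).** *Let Assumption 2 hold and let $\zeta,\delta\in(0,1)$. Suppose that*
$$\Big(1+\frac1\tau\Big)D_0+\frac\lambda4\le\frac{(1-\zeta)\sigma}{h-1},\qquad k-1\ge\max\Big\{\frac{216\,h}{\zeta^2\tau^2\sigma},\frac{25}{\gamma_0^2}\Big\}\log\frac{2P}\delta .$$
*Then MemPursuit achieves exact coverage with probability at least $1-\delta$. The term in $\gamma_0$ is omitted when there are no distractors.*

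In this model a between-fact similarity has standard deviation at least $\sigma/\sqrt k$. For fixed $\sigma$, any argument that needs $\eta=O(1/h)$ thus needs $k=\Omega(h^2)$.

### 3.4 The sharp dimension threshold

Call a pool *level* if it satisfies Assumption 2, has no distractors, and has all $x_m$ equal. Define
$$\kappa^\star(\tau)=\frac{1-\tau}{\log(1+\tau)-\tau/(1+\tau)} .$$

**Theorem 4 (Sharp dimension threshold).** *Fix $\tau\in(0,1)$ and $\lambda=0$. Let $h\to\infty$, with $\log P/\log h\to\infty$ and $k/(h\log P)\to\kappa\in(0,\infty)$.*

*(a) If $\kappa>\kappa^\star(\tau)$, the probability of exact coverage tends to one, uniformly over level pools of at most $P$ memories.*

*(b) If $\kappa<\kappa^\star(\tau)$, it tends to zero for some sequence of such pools.*

The order $h\log P$ in Theorem 3 is therefore optimal. Since $\kappa^\star(\tau)\sim2/\tau^2$ as $\tau\to0$, so is the factor $\tau^{-2}$. Appendix A proves all four theorems.

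## 4 Related Work

**Coverage in memory reading.** The algorithm, the fact-cluster model and the induction over newly covered facts are due to Feng and Fan (2026). They compare a duplicate with its selected representative by Cauchy–Schwarz, which costs the additive term $2\varepsilon$. We instead bound the representative's weight from below and use the fact that it once beat the duplicate.

**Recovery by greedy pursuit.** Coherence conditions of order $1/h$ are classical for orthogonal matching pursuit (Tropp, 2004), and Cherfaoui et al. (2019) prove them for Frank–Wolfe. Fannjiang and Liao (2011) and Giryes and Needell (2013) handle highly correlated atoms by changing the algorithm to exclude neighbors of selected atoms. Our results concern the unmodified reader. The recursion behind Theorem 1(b) adapts the standard Frank–Wolfe analysis (Jaggi, 2013).

**Random geometry.** Tropp and Gilbert (2007) decouple a greedy run from atoms it has not selected, and we use their idea throughout. It does not apply directly to duplicates, which are strongly dependent on selected atoms. Leave-one-out arguments also determine when all independent samples are support vectors (Hsu et al., 2021), with a sharp threshold at dimension $2h\log h$ for $h$ Gaussian samples (Ardeshir et al., 2021). Chung et al. (2018) study the separability of randomly oriented manifolds. These three works concern a global optimum, whereas $\kappa^\star$ depends on the whole greedy path.

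## 5 Conclusion

MemPursuit tolerates paraphrase clusters of constant diameter. Its worst-case limits come from relevance imbalance and between-fact similarity, and the second limit disappears for randomly oriented facts in dimension of order $h\log P$. Some cases remain open. We have not located the $h$-step threshold as precisely when $0<\varepsilon^2<20\eta$, and the sharp constant is proved only for level pools of superpolynomial size. We also make no empirical claim that trained encoders follow either model.

## A Theoretical Analysis

### A.1 Setup and standard tools

The first lemma is the restricted optimality condition used by Feng and Fan.

**Lemma A.1.** *For $s\in S$,*
$$U(s)-\lambda\alpha_s\le\sum_{i\in S}\alpha_i\big(U(i)-\lambda\alpha_i\big),$$
*with equality if $\alpha_s>0$.*

*Proof.* The left side is minus the partial derivative of (2). At a minimizer over the simplex, every coordinate of positive weight has the smallest partial derivative. ∎

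The fixed tie-breaking order gives a **restriction property**: if a subpool contains $S_t$, the run on that subpool makes the same first $t$ selections.

We use four published facts.

- **(F1)** If $\psi$ is uniform on the unit sphere of $\mathbb R^k$ and $\|e\|\le1$, then $\Pr(\langle\psi,e\rangle>\beta)\le e^{-k\beta^2/2}$ for $\beta\ge0$ (Tkocz, 2012).
- **(F2)** With probability at least $1-2e^{-z^2/2}$, all singular values of a standard Gaussian $k\times h$ matrix, $k\ge h$, lie within $\sqrt h+z$ of $\sqrt k$ (Davidson and Szarek, 2001).
- **(F3)** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $z$ with probability at most $2e^{-z^2/2}$ (Boucheron et al., 2013).
- **(F4)** If centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$ (Sudakov–Fernique). The expected maximum of $J$ independent standard normals is at most $\sqrt{2\log J}$ and is asymptotic to it (Boucheron et al., 2013).

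### A.2 Proof of Theorem 1

Write $\theta=2\eta$, $\xi=\min\{\Delta_a,\theta\}$, $\omega=\theta+\xi$ and $A_\lambda=A+\lambda$. Define
$$p_m=a_{\max}-\langle f(q),f(m)\rangle,\qquad B_{ms}=\langle f(m),f(s)\rangle-(\rho-\eta),$$
and call $L(m)=p_m+\sum_{s\in S}B_{ms}\alpha_s$ the *load* of $m$. The sum $U(m)+L(m)$ does not depend on $m$, so the reader selects a memory of least load.

On $\mathcal R$ we have $p_m\in[0,\Delta_a]$ and $B_{mm}=A$. Also $B_{ms}\ge c$ within a fact, and $B_{ms}\in[0,\theta]$ across facts. If $S\subseteq\mathcal R$, every member $u$ of an uncovered fact and every distractor $d$ satisfy
$$L(u)\le D<\Delta_a+\gamma\le L(d). \tag{3}$$
Hence, until all facts are covered, each selection lies in $\mathcal R$ and has load at most $D$.

**Exact coverage.** Suppose $S_t$ consists of members of $t$ distinct facts, where $1\le t\le n$. Let $m$ be a duplicate of $s\in S_t$. By induction and (3), it suffices to show $L(m)>D$.

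Let $i\in S_t$ have the largest weight, so $\alpha_i\ge1/n$. Lemma A.1 gives
$$p_s+\theta+A_\lambda\alpha_s\ \ge\ L(s)+\lambda\alpha_s\ \ge\ L(i)+\lambda\alpha_i\ \ge\ A_\lambda/n. \tag{4}$$
When $s$ was selected, its load was at least $p_s$ and the load of $m$ was at most $p_m+\theta$. Since also $p_s\le\Delta_a$, we get $p_s\le p_m+\xi$. Thus (4) yields $\alpha_s\ge1/n-(p_m+\omega)/A_\lambda$. Using $c\le A_\lambda$,
$$L(m)\ge p_m+c\alpha_s\ge c\Big(\frac1n-\frac\omega{A_\lambda}\Big).$$
This exceeds $D$ when $n<N_{\rm ex}$.

For the second condition, the middle inequality of (4) gives $L(s)\ge L(i)\ge A/n$. Let $S'$ be the selected set just before $s$ was added, and let $v=f(m)-f(s)$. The choice of $s$ gives $\langle v,f(q)-\hat q_{S'}\rangle\le0$. Therefore
$$L(s)-L(m)=\langle v,f(q)-\hat q_{S_t}\rangle\le\langle v,\hat q_{S'}-\hat q_{S_t}\rangle\le\varepsilon\sqrt{2+2\eta},$$
because both reconstructions have norm at most one and their inner product is at least $-\eta$. Again $L(m)>D$. This proves (a).

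**A pool-independent budget.** Suppose $t\ge1$ and $S_t$ misses a fact. Let $\bar\alpha_\ell$ be the total weight on fact $\ell$. At most $n$ of these are nonzero, so
$$Q:=\alpha^\top(B+\lambda I)\alpha\ge c\sum_\ell\bar\alpha_\ell^2\ge c/n .$$
Up to an additive constant, the optimal value of (2) equals
$$E_t=p^\top\alpha+\frac Q2+\frac c{2n}-D,$$
and $E_t\ge c/n-D>0$. Put $\Gamma=A_\lambda+c/n$, so that $E_1\le\Gamma/2$.

The next selection $m$ has $L(m)\le D$ and $(B\alpha)_m\ge0$. Compare the refit with the weights $(1-z)\alpha+z\mathbf 1_m$, where $z\in[0,1]$:
$$E_{t+1}\le E_t-z(p^\top\alpha+Q-D)+\frac{z^2}2(Q+A_\lambda)\le E_t-zE_t+\frac{z^2}2\Gamma .$$
The last step uses $p^\top\alpha+Q-D=E_t+(Q-c/n)/2$ and $z^2\le z$. Taking $z=E_t/\Gamma$ gives $E_{t+1}\le E_t-E_t^2/(2\Gamma)$. So $1/E_t$ increases by at least $1/(2\Gamma)$ per step while a fact is missing. Every $S_t$ that misses a fact therefore satisfies
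$$c/n-D\le E_t\le\frac{2\Gamma}{t+3},$$
which proves (b). ∎

### A.3 Proof of Theorem 2

**Realizing loads by embeddings.** Let $B$ be symmetric with diagonal $A$, and suppose $B\succeq2pp^\top$. Then $\begin{pmatrix}B&p\\p^\top&1/2\end{pmatrix}$ is the Gram matrix of some vectors $(v_m)_m,v_q$. Take a unit vector $e$ orthogonal to them and set
$$f(m)=\sqrt{\rho-\eta}\,e+v_m,\qquad f(q)=e/\sqrt2-v_q .$$
These unit vectors realize $B$ and $p$ with $a_{\max}=\sqrt{(\rho-\eta)/2}$. It remains to specify $B$ and $p$.

In both constructions we first multiply $\Delta_a$ and $\theta$, and hence $D$, $\xi$ and $\omega$, by a common factor in $(0,1]$, keeping $A$, $c$ and $\rho-\eta$ fixed. This only narrows the intervals $[0,\Delta_a]$ and $[0,\theta]$ allowed by Assumption 1.

**Part (a): the pool.** Here $n\ge5$. Rescale so that
$$\frac Dc+\frac\omega{A_\lambda}=\frac1{n-4}. \tag{5}$$
Then $(n-4)D\le c$. Also $A\ge c+5\theta$, because $\varepsilon^2\ge20\eta$.

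List the memories as $s_1,\dots,s_n,m,u$. The pair $\{s_2,m\}$ is one fact and the other facts are singletons. Set $p_{s_2}=\xi$ and $p_u=\Delta_a$. For $3\le i\le n$, set
$$B_{s_1s_i}=B_{s_1m}=\xi,\qquad B_{s_2s_i}=\theta,\qquad B_{s_2m}=c .$$
Set $B_{us}=\theta$ for all $s\ne u$. All other entries of $p$ and all other off-diagonal entries of $B$ are zero.

To check $z^\top(B-2pp^\top)z\ge0$, we charge every other term to the diagonal of $B$. For $i\ge3$ and $j\in\{s_1,s_2,u\}$, use
$$2\theta|z_{s_i}z_j|\le\frac A3z_{s_i}^2+\frac{3\theta^2}Az_j^2 .$$
This charges $A$ to each such $s_i$. It charges at most $3\theta$ to each $j$, since $(n-2)\theta\le c+2\theta\le A$. For the remaining pairs use $2|z_iz_j|\le z_i^2+z_j^2$. Finally, $\Delta_a\le1/4$ gives $2(p^\top z)^2\le\theta z_{s_2}^2+\Delta_az_u^2$. The total charges to $s_1,s_2,m,u$ are at most $5\theta$, $c+5\theta$, $c+2\theta$ and $D+5\theta$. Each is at most $A$, so the pool is realizable.

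**Part (a): the run.** The first selection is $s_1$. All remaining memories except $u$ then have load $\xi$, so the second is $s_2$. After the first step, $u$ has load $D$ until it is selected, while an unselected $s_i$ has load at most $\theta$. So either $m\in S_n$, and exact coverage fails, or $S_n=\{s_1,\dots,s_n\}$. In the latter case we show $L(m)\le D$, so that step $h$ selects $m$.

By convexity and symmetry, choose optimal weights $\alpha_1$ on $s_1$, $\alpha_2$ on $s_2$, and a common weight $\alpha_3$ on the rest. Then $L(m)=c\alpha_2+\xi\alpha_1$, so we may assume $\alpha_2>0$. With $Z=(n-2)\alpha_3$, the three values of $L(s)+\lambda\alpha_s$ are
$$\nu_1=A_\lambda\alpha_1+\xi Z,\qquad \nu_2=\xi+A_\lambda\alpha_2+\theta Z,\qquad \nu_3=A_\lambda\alpha_3+\xi\alpha_1+\theta\alpha_2 .$$
By Lemma A.1, $\nu_2$ is the smallest. From $\nu_2\le\nu_3$ we get $(A_\lambda-\theta)(\alpha_2-\alpha_3)\le0$. Thus $\alpha_2\le\alpha_3$, and so $\alpha_2\le1/(n-1)$. If $\alpha_1>0$, then $\nu_1\le\nu_3$ gives $(A_\lambda-\xi)(\alpha_1-\alpha_3)\le\theta\alpha_3$. In every case, then, $\alpha_1\le2\alpha_3$, and so $\alpha_1\le2/n$.

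Now $\nu_2=A_\lambda\alpha_2+\omega-\theta(\alpha_1+\alpha_2)$ and $n\nu_2\le\nu_1+\nu_2+(n-2)\nu_3$. Hence
$$A_\lambda\alpha_2+\omega\le\frac{A_\lambda+\xi+\omega}n+\omega\alpha_1+2\theta\alpha_2\le\frac{A_\lambda+5\omega}{n-1}.$$
Using $2\xi\le D$, then $\omega/A_\lambda\le D/c$ and (5), we obtain
$$\frac{L(m)}c+\frac\omega{A_\lambda}\le\frac1{n-1}\Big(1+\frac{5\omega}{A_\lambda}+\frac Dc\Big)\le\frac1{n-1}\Big(1+\frac3{n-4}\Big)=\frac1{n-4}.$$
By (5), $L(m)\le D$.

**Part (b).** Rescale so that $D=c/n$. Take $n$ facts of $K$ memories each, all with $p_m=0$. Add a singleton fact $u$, listed last, with $p_u=\Delta_a$. Using orthonormal vectors indexed by facts and memories, let $B$ be the Gram matrix of
$$\sqrt c\,e_\ell+\sqrt{A-c}\,e_m\quad(m\in\mathcal C_\ell,\ \ell\le n),\qquad \frac\theta{\sqrt c}\sum_{\ell\le n}e_\ell+\sqrt{A-\frac{n\theta^2}c}\,e_u .$$
We have $A-n\theta^2/c\ge c-\theta\ge\Delta_a\ge2\Delta_a^2$, so $B\succeq2pp^\top$.

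The first selection is not $u$. Suppose $1\le t<K$ and $u\notin S_t$. Some fact $\ell\le n$ has $\bar\alpha_\ell\le1/n$, and it has an unselected member. That member has load $c\bar\alpha_\ell\le c/n=L(u)$. Thus $u\notin S_{t+1}$, and by induction $u\notin S_K$. ∎

### A.4 Proof of Theorem 3

Put $\Lambda=\log(2P/\delta)\ge1$ and $\beta=\sqrt{6\Lambda/(k-1)}$. The hypotheses give
$$\beta\sqrt h\le\zeta\tau\sqrt\sigma/6,\qquad 2\beta<\gamma_0. \tag{6}$$
For any run, write the current reconstruction as $\hat x+\hat y$ with $\hat x\in V$ and $\hat y\in W$, and let $R=\|\hat y\|\le1$.

**The reconstruction is not too short.** Fix one member of each fact. Their normalized $W$-components are distributed as the normalized columns of a Gaussian $k\times h$ matrix $G$. The least singular value of the normalized matrix is at least $s_{\min}(G)/s_{\max}(G)$.

Apply (F2) with $z=\sqrt{2h\Lambda}$, noting that $(\sqrt h+z)/\sqrt k\le\beta\sqrt h$. There are at most $P^h$ choices of members. So, except with probability $2P^he^{-h\Lambda}\le\delta/2$, the least singular value is at least $1-2\beta\sqrt h$ for every choice. On this event, whenever $S$ consists of at most $n$ members of distinct facts,
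$$R\ge(1-\zeta/3)\sqrt\sigma\,\|\alpha\|\ge(1-\zeta/3)\sqrt{\sigma/n}. \tag{7}$$

**Auxiliary runs.** We require the following inequalities at each time $1\le t\le n$.

(i) For each $\ell$, fix $u_\ell\in\mathcal C_\ell$. The run on $\mathcal R\setminus\mathcal C_\ell$ is independent of $O_\ell$. For this run, require $\langle y_{u_\ell},\hat y\rangle\le\beta R$.

(ii) For distinct $s,m\in\mathcal C_\ell$, write $y_m=\tau_{ms}y_s+z_{ms}$ with $z_{ms}\perp y_s$. Then $\tau_{ms}\ge\tau$. The run on $(\mathcal R\setminus\mathcal C_\ell)\cup\{s\}$ depends on $O_\ell$ only through $y_s$. Given $y_s$ and the other rotations, $z_{ms}$ is uniform on a sphere of radius at most one in $W\cap y_s^\perp$. For this run, require $\langle z_{ms},\hat y\rangle\ge-\beta R$.

(iii) For the run on $\mathcal R$, the law of $\hat y$ is rotation invariant, because a common rotation of all facts preserves all scores. For this run and each $d\in\mathcal D$, require $\langle y_d,\hat y\rangle\ge-\beta R$.

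There are at most $P^3$ requirements. By (F1), each fails with probability at most $e^{-3\Lambda}$. So all of them hold together with (7) with probability at least $1-\delta$.

**Coverage induction.** Work on this event. The first selection lies in $\mathcal R$ by item 3 of Assumption 2. Suppose $S_t$ consists of members of $t\le n$ distinct facts, and let $u=u_\ell$ belong to an uncovered fact. By the restriction property, the actual reconstruction satisfies (i) for $u$, (ii) for every $s\in S_t$, and (iii).

Write $U(m)=\phi_m-\langle y_m,\hat y\rangle$, where $\phi_m=\langle x_m,f(q)-\hat x\rangle$. On $\mathcal R$, the values $\phi_m$ differ by at most $D_0$. For a distractor $d$, (6) gives $U(u)-U(d)\ge\gamma_0-2\beta>0$.

For $s\in S_t$, Lemma A.1 gives
$$\langle y_s,\hat y\rangle\ge R^2-D_0-\lambda(\alpha_s-\|\alpha\|^2)\ge R^2-D_0-\lambda/4. \tag{8}$$
By (6) and (7),
$$R\Big(R-\frac{2\beta}\tau\Big)\ge\Big(1-\frac\zeta3\Big)\Big(1-\frac{2\zeta}3\Big)\frac\sigma n>\Big(1+\frac1\tau\Big)D_0+\frac\lambda4 .$$
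In particular, the right side of (8) is positive. Every duplicate $m$ of $s$ therefore satisfies
$$U(u)-U(m)\ge-D_0-2\beta R+\tau(R^2-D_0-\lambda/4)>0 .$$
So the next selection covers a new fact. ∎

### A.5 Proof of Theorem 4

In a level pool all $y_m$ have the same norm, which we rescale to one. Let $s_t$ be the $t$-th selection, and let $T$ be the largest $t\le n$ for which $s_1,\dots,s_t$ lie in distinct facts.

The refit $\hat y_t$ is the point of least norm in $\operatorname{conv}\{y_s:s\in S_t\}$. For $t\le T$ these vectors are almost surely linearly independent, so $R_t=\|\hat y_t\|>0$. Put $e_t=\hat y_t/R_t$, and let $e_0$ be a fixed unit vector in $W$. The first selection is the first listed memory, and $s_{t+1}$ minimizes $\langle y_m,e_t\rangle$ over unselected $m$ for $t\ge1$. Lemma A.1 becomes
$$\langle y_s,e_t\rangle\ge R_t\quad(s\in S_t),\qquad\text{with equality if }\alpha_s>0. \tag{9}$$
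In particular, $\langle e_i,e_t\rangle\ge0$ for $1\le i\le t$.

Define
$$w=\sqrt{\frac{2(1-\tau)\log P}k},\qquad v_t=\frac w{R_t},\qquad \Psi(v)=2\log(1+v)-\frac{2v}{1+v}.$$
Then $hw^2\to2(1-\tau)/\kappa$, and this limit equals $\Psi(\tau)$ exactly when $\kappa=\kappa^\star(\tau)$. Also $\beta:=\sqrt{\log h/k}=o(w)$. All error terms below are uniform over pools and indices.

We will show that $\Psi(v_t)$ grows by at most about $w^2$ per step, with equality for the worst pools, and that duplicates become competitive when $v_t$ reaches $\tau$. Call a fact *extremal* if it has $P^{1-o(1)}$ members and distinct members have inner product $\tau+o(1)$.

**Lemma A.2 (Projection onto a random plane).** *Let $\psi$ be a uniform unit vector in $W$. Given $\psi$, let $\psi'$ be a uniform unit vector in a subspace of $\psi^\perp$ that is determined by $\psi$ and has dimension at least $k-2$. Fix a fact. With probability $1-O(h^{-4})$, every member $y_m^0$ has projection of norm at most $(1+o(1))w$ onto $\operatorname{span}(\psi,\psi')$. If the fact is extremal, then with the same probability both $\min_m\langle y_m^0,\psi\rangle$ and $\min_m\langle y_m^0,\psi'\rangle$ are at most $-(1-o(1))w$.*

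*Proof.* Write $\psi=g/\|g\|$ and $\psi'=\Pi g'/\|\Pi g'\|$, where $g,g'$ are independent standard Gaussian vectors and $\Pi$ projects onto the subspace. By (F3), with probability $1-O(h^{-4})$, both $\|\psi-g/\sqrt k\|$ and $\|\psi'-g'/\sqrt k\|$ are $O(\beta)$.

Members of the fact have squared distances at most $2(1-\tau)$. So (F4) gives $\mathbb E\max_m\langle y_m^0,g\rangle\le w\sqrt k$. For an extremal fact it also gives the lower bound $(1-o(1))w\sqrt k$. By (F3), the maximum is within $\sqrt{10\log h}$ of its mean with probability at least $1-2h^{-5}$.

Applying this to $-g$ and $-g'$ proves the second claim. For the first, apply it to $g\cos\varphi+g'\sin\varphi$ for $h$ equally spaced angles $\varphi$. The norm of a planar vector is at most $1/\cos(\pi/h)$ times its largest component in these directions. ∎

**Lemma A.3 (Geometry along the run).** *With probability $1-o(1)$, the following hold for all $1\le j\le t\le T$.*

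*(E1) Consider any fact not covered by $S_t$. Its first listed member $u$ has $|\langle y_u,e_t\rangle|=o(w)$. Every member has distance $1-o(1)$ from $\operatorname{span}\{y_s:s\in S_t\}$, and projection of norm at most $(1+o(1))w$ onto $\operatorname{span}(e_j,e_t)$. If the fact is extremal, some member has $\langle y_m,e_t\rangle\le-(1-o(1))w$.*

*(E2) Write*
$$e_t=a_1e_{j-1}+a_2y_{s_j}+a_3e', \tag{10}$$
*where $a_3\ge0$ and $e'$ is a unit vector orthogonal to $e_{j-1}$ and $y_{s_j}$, chosen by a fixed rule if $a_3=0$. Every member of the fact of $s_j$ has projection of norm at most $(1+o(1))w$ onto $\operatorname{span}(e_{j-1},e')$. If this fact is extremal, some member has $\langle y_m,e'\rangle\le-(1-o(1))w$.*

*(E3) $|\langle e_0,e_t\rangle|=o(w)$.*

*Proof.* For (E1), fix $(\ell,j,t)$ and run the reader without $\mathcal C_\ell$. This run is independent of $O_\ell$, and it agrees with the actual run as long as fact $\ell$ is uncovered. Apply (F1) to $u$. Apply Lemma A.2 to $\psi=O_\ell^\top e_t$ and the image under $O_\ell^\top$ of a plane containing $e_j$ and $e_t$. By (F3) and a union bound, with probability $1-O(h^{-4})$ every member has projection $O(\sqrt{(h+\log P)/k})=o(1)$ onto the span of the selected vectors.

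For (E2), fix $(\ell,j,t)$ and condition on all rotations except $O_\ell$. Define an auxiliary run as follows. Make $j-1$ steps without $\mathcal C_\ell$. Insert the member $s$ of $\mathcal C_\ell$ that the selection rule prefers. Then continue without the other members of $\mathcal C_\ell$. This agrees with the actual run through time $t$ whenever $s_j\in\mathcal C_\ell$ and $t\le T$.

In the auxiliary run, $\psi=O_\ell^\top e_{j-1}$ is uniform and determines $s$. The whole run, including $e'$, is determined by the pair $(\psi,O_\ell y_s^0)$. Given this pair, $O_\ell$ restricts to a Haar-distributed isometry from $\{\psi,y_s^0\}^\perp$ onto $\{e_{j-1},y_s\}^\perp$. Hence $\psi'=O_\ell^\top e'$ is uniform in $\{\psi,y_s^0\}^\perp$, and Lemma A.2 applies.

Statement (E3) follows from rotation invariance and (F1). Altogether we have used $O(h^3)$ events, each failing with probability $O(h^{-4})$. ∎

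From now on we work on the event of Lemma A.3.

**Growth of $v_t$.** Let $t<T$ and $y=y_{s_{t+1}}$. By (9), the vector $Y=e_t/R_t$ has inner product at least one with every selected vector. Add to $Y$ the smallest nonnegative multiple of the component of $y$ orthogonal to the selected vectors that makes the inner product with $y$ at least one as well. Call the result $Y'$. By (E1), the added vector has norm at most $(1+o(1))(1+v_t)$.

Since $\langle\hat y_{t+1},Y'\rangle\ge1$, we have $R_{t+1}^{-1}\le\|Y'\|$. Thus
$$v_{t+1}^2-v_t^2\le(1+o(1))w^2(1+v_t)^2. \tag{11}$$
The derivative of $\Psi$ with respect to $v^2$ is $(1+v)^{-2}$, the sequence $v_t$ is nondecreasing, and $\Psi(v_1)\le w^2$. Summing (11) gives
$$\Psi(v_t)\le(1+o(1))hw^2\qquad(t\le T). \tag{12}$$

**The coefficients in (10).** Let $\mu=\langle y_{s_j},e_{j-1}\rangle$. By (E2), $\mu=O(w)$. Therefore
$$a_1^2+a_2^2+a_3^2=1+o(1),\qquad a_1=\langle e_{j-1},e_t\rangle+o(1),\qquad a_2=\langle y_{s_j},e_t\rangle-a_1\mu. \tag{13}$$
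We also have the one-sided bounds $\mu\le o(w)$ and $a_1\ge-o(1)$. For $j\ge2$, the first holds by (E1), because $s_j$ scored at least as well as the first listed member of its fact. The second follows from $\langle e_{j-1},e_t\rangle\ge0$. For $j=1$, both follow from (E3), since $y_{s_1}=e_1$. Consequently $a_1\mu\le o(w)$, and (9) gives $a_2\ge R_t-o(w)$.

**Proof of (a).** By (10), (13) and (E2), every duplicate $m$ satisfies
$$\langle y_m,e_t\rangle\ge\tau R_t-(1+o(1))w=\Big(\frac\tau{v_t}-1-o(1)\Big)w .$$
If $\kappa>\kappa^\star(\tau)$, then (12) keeps $v_t$ below $\tau$ by a fixed amount. The right side is then at least a positive constant times $w$. By (E1), an uncovered fact has a member with inner product $o(w)$. Taking $t=T$, we see that step $T+1$ covers a new fact. By the definition of $T$, this forces $T=n$, and coverage is exact.

**Proof of (b): the pool.** Let $J=\lfloor(P-1)/n\rfloor=P^{1-o(1)}$, and fix a unit vector $z_0\in W$. By (F1) and a union bound, there are unit vectors $z_1,\dots,z_J\perp z_0$ whose pairwise inner products have absolute value at most $\iota=\sqrt{6\log P/(k-1)}=o(1)$. The vectors
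$$\sqrt{\tau+\iota}\,z_0+\sqrt{1-\tau-\iota}\,z_i\qquad(1\le i\le J)$$
have pairwise inner products in $[\tau,\tau+2\iota]$, so they form an extremal fact. Take $n$ facts of this shape and one singleton fact $u$, listed last. If $T<n$, exact coverage has failed, so assume $T=n$.

**Proof of (b): matching growth.** For $1\le t<n$, some extremal fact is uncovered. By (E1),
$$b_t:=-\langle y_{s_{t+1}},e_t\rangle=(1+o(1))w. \tag{14}$$
In particular, $u\notin S_n$. The segment from $\hat y_t$ to $y_{s_{t+1}}$ has squared distance $R_t^2(1-b_t^2)/(1+2b_tR_t+R_t^2)$ from the origin. Hence
$$R_{t+1}^{-2}\ge R_t^{-2}+(1+b_t/R_t)^2,$$
and (11) is an equality up to a factor $1+o(1)$. By (11) we also have $1+v_{t+1}=(1+o(1))(1+v_t)$. So each step increases $\Psi(v_t)$ by $(1+o(1))w^2$, and $\Psi(v_n)\to2(1-\tau)/\kappa$. Since $\kappa<\kappa^\star(\tau)$, it follows that $v_n$ tends to a finite limit $v_\infty>\tau$. In particular, $R_n=\Theta(w)$.

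**Proof of (b): a duplicate that wins.** Let $j$ be the smallest index for which $s_j$ has positive weight in $\hat y_n$. We claim that $a_1=o(1)$ in (10) with $t=n$. For $j=1$, this follows from (E3) and (13).

For $j\ge2$, take any $i$ with $j\le i\le n$. By (E1), the projection of $y_{s_i}$ onto $\operatorname{span}(e_{j-1},e_{i-1})$ has norm at most $(1+o(1))w$. By (14), its component along $e_{i-1}$ is $-(1+o(1))w$. So the projection is within $o(w)$ of $-we_{i-1}$. Since $\langle e_{j-1},e_{i-1}\rangle\ge0$, we get $\langle y_{s_i},e_{j-1}\rangle\le o(w)$. Averaging with the weights of $\hat y_n$ gives
$$0\le\langle e_{j-1},e_n\rangle\le o(w)/R_n=o(1),$$
and the claim follows from (13).

Because $s_j$ has positive weight, (9) and (13) now give $a_2=R_n+o(w)$ and $a_3=1-o(1)$. By (E2), the fact of $s_j$ has a member $m$ with $\langle y_m,e'\rangle\le-(1-o(1))w$. This member differs from $s_j$, since $y_{s_j}\perp e'$. Therefore
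$$\langle y_m,e_n\rangle\le\tau R_n-w+o(w)=-\Big(1-\frac\tau{v_\infty}-o(1)\Big)w .$$
By (E1), $|\langle y_u,e_n\rangle|=o(w)$. So $m$ outranks $u$ at step $h$, and exact coverage fails. ∎
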